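# A Short Proof of Strict Propriety for Scoring Rules on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Takasu, Yano and Komaki associated with each strictly concave function a scoring rule on the sphere that is free of normalizing constants. We derive its divergence function and its strict propriety from the chain rule and one-dimensional integration by parts. The proof uses no charts, metric tensors or differential forms, and it does not invoke Stokes' theorem or the divergence theorem. It also restores a term that is missing from the formula in their technical report. This term vanishes in all their examples, but without it the rule can be improper.

## 1 Introduction

Let $\mathcal X:=\{x\in\mathbb R^{n+1}:\|x\|=1\}$ with $n\ge1$, and let $\mu$ be the uniform probability measure on $\mathcal X$. A model $\mathcal M$ is any family of distributions $P,Q,\dots$ whose densities $p,q,\dots$ with respect to $\mu$ are positive and of class $C^2$.

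In directional statistics, densities are often available only up to a constant factor. One can then fit a model by minimizing the sample mean of a scoring rule $S(x,Q)$, the loss incurred by quoting $Q$ when $x$ is observed. The rule is *strictly proper* if, for every $P\in\mathcal M$, the only minimizer of $Q\mapsto\int S(x,Q)\,\mathrm dP(x)$ is $P$. It is *2-local* if it depends on $Q$ only through $q$ and its first two derivatives at $x$. Such a rule is *homogeneous* if multiplying $q$ by a positive constant does not change it.

On Euclidean space, rules with these properties were constructed by Hyvärinen [7], Ehm and Gneiting [5], Parry et al. [11] and Ehm [4]. Dawid and Lauritzen [3] and Mardia et al. [8] carried Hyvärinen's rule over to Riemannian manifolds. Takasu et al. [13, Theorem 1] treated general concave generators on $\mathcal X$ and wrote the resulting rules in Euclidean derivatives. Their proof applies Stokes' theorem to an $(n-1)$-form and computes in two stereographic charts.

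The shortest earlier argument that we know of is due to Nagai and Yano [10, Theorem 1]. They take a linear operator and its adjoint as given, and deduce propriety from concavity. To obtain the explicit theorem on $\mathcal X$ in that way, one must still identify the adjoint of the Riemannian gradient by the divergence theorem on a manifold, split off the normal part of a vector field, and convert the Riemannian divergence into Euclidean derivatives.

In this paper, we replace all of this geometry by one integration in the radial variable (Lemma 1). The ingredients are classical. The identity in Lemma 1 is a form of integration by parts on the sphere, which Dai and Xu [2, Section 8] obtain from angular derivatives. Radial weights are a familiar way to turn spherical integrals into Euclidean ones; see Baker [1] and Folland [6]. The concavity step is the same as in [10, 13]. Our contribution is the resulting complete elementary proof, together with a correction of the statement.

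The correction is needed because Theorem 1 of [13] is false as printed. Its formula omits a term, and its hypotheses omit the joint smoothness that its proof uses. All our comments concern the technical report; we have not examined the journal version of 2018.

Section 2 fixes notation and proves the lemma. Section 3 proves the theorem. Section 4, which the proof does not use, compares our statement with the printed one. Section 5 concludes.

## 2 Preparation

### 2.1 Functions on unit spheres

For a scalar- or vector-valued function $h$ on $\mathcal X$, put $\tilde h(y):=h(y/\|y\|)$ for $y\neq0$. The symbols $\nabla$, $\nabla\cdot$ and $\nabla^2$ denote the gradient, divergence and Hessian in $\mathbb R^{n+1}$. Differentiating $\tilde h(ry)=\tilde h(y)$ gives

$$
(\partial_i\tilde h)(rx)=r^{-1}(\partial_i\tilde h)(x)\qquad(r>0,\ x\in\mathcal X). \tag{1}
$$

**Lemma 1.** *Every $C^1$ map $w:\mathcal X\to\mathbb R^{n+1}$ satisfies*

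$$
\int_{\mathcal X}\bigl(\nabla\cdot\tilde w-n\,x^\top w\bigr)\,\mathrm d\mu=0 .
$$

*Proof.* Take a nonzero $C^1$ function $\rho\ge0$ with compact support in $(0,\infty)$. The field $W(y):=\rho(\|y\|)\tilde w(y)$, with $W(0):=0$, is $C^1$ and has compact support. Integrating each $\partial_iW^i$ first in $y^i$ shows that $\int_{\mathbb R^{n+1}}\nabla\cdot W\,\mathrm dy=0$. Write $y=rx$, so that $\mathrm dy$ is a constant multiple of $r^n\,\mathrm dr\,\mathrm d\mu(x)$. By the product rule and (1), this equality becomes

$$
\int_0^\infty\rho'(r)r^n\,\mathrm dr\int_{\mathcal X}x^\top w\,\mathrm d\mu
+\int_0^\infty\rho(r)r^{n-1}\,\mathrm dr\int_{\mathcal X}\nabla\cdot\tilde w\,\mathrm d\mu=0 .
$$

The claim follows because $\int_0^\infty\rho' r^n\,\mathrm dr=-n\int_0^\infty\rho\, r^{n-1}\,\mathrm dr\ne0$. □

### 2.2 Scoring rules and divergence functions

For a scoring rule $S$, put

$$
d_S(P,Q):=\int S(x,Q)\,\mathrm dP(x)-\int S(x,P)\,\mathrm dP(x).
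$$

Strict propriety means that $d_S(P,Q)>0$ whenever $P\neq Q$, that is, that $d_S$ is a divergence function.

For $Q\in\mathcal M$ and $x\in\mathcal X$, let $\psi_Q(x):=\nabla\log\tilde q(x)$. By (1), the extension of $\psi_Q$ is $\tilde\psi_Q(y)=\|y\|\,\nabla\log\tilde q(y)$. The Jacobian matrix of $\tilde\psi_Q$ at $x\in\mathcal X$ is therefore

$$
J_Q(x)=\nabla^2\log\tilde q(x)+\psi_Q(x)\,x^\top. \tag{2}
$$

## 3 Strictly proper scoring rules on unit spheres

For $f:\mathcal X\times\mathbb R^{n+1}\to\mathbb R$, let $\nabla_2f$ and $\nabla_2^2f$ be the gradient and the Hessian in the second argument. Put $\tilde f(y,z):=f(y/\|y\|,z)$ and $\nabla_1\cdot\nabla_2\tilde f:=\sum_i\partial_{y^i}\partial_{z^i}\tilde f$. The divergence of [13, Eq. (5)] is

$$
d_f(P,Q):=\int\Bigl\{f(x,\psi_Q)+(\psi_P-\psi_Q)^\top\nabla_2f(x,\psi_Q)-f(x,\psi_P)\Bigr\}\,\mathrm dP. \tag{3}
$$

The scoring rule is

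$$
S_f(x,Q):=f-\psi_Q^\top\nabla_2f-\nabla_1\cdot\nabla_2\tilde f-\operatorname{tr}\bigl(\nabla_2^2f\,J_Q\bigr)+n\,x^\top\nabla_2f, \tag{4}
$$

where $f$ and its derivatives are evaluated at $(x,\psi_Q(x))$. This is [13, Eq. (6)] with $J_Q$ in place of $\nabla^2\log\tilde q$.

**Theorem 1.** *Let $f$ be continuous, let $f(x,\cdot)$ be strictly concave and differentiable for each $x$, and let $\nabla_2f$ be of class $C^1$. Then $d_{S_f}=d_f$, and $S_f$ is strictly proper, 2-local and homogeneous.*

*Proof.* The rule depends on $Q$ only through $\nabla\tilde q(x)/q(x)$ and $\nabla^2\tilde q(x)/q(x)$, so it is 2-local and homogeneous.

Fix $P,Q\in\mathcal M$, and define the $C^1$ maps $v(x):=\nabla_2f(x,\psi_Q(x))$ and $w:=pv$. The chain rule, applied to $\tilde v(y)=\nabla_2\tilde f(y,\tilde\psi_Q(y))$, and the product rule give on $\mathcal X$

$$
\nabla\cdot\tilde v=\nabla_1\cdot\nabla_2\tilde f+\operatorname{tr}\bigl(\nabla_2^2f\,J_Q\bigr),
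\qquad
\nabla\cdot\tilde w=p\,\bigl(\nabla\cdot\tilde v+\psi_P^\top v\bigr).
$$

Hence (4) reads

$$
p\,S_f(x,Q)=p\,\bigl\{f(x,\psi_Q)+(\psi_P-\psi_Q)^\top v\bigr\}-\bigl(\nabla\cdot\tilde w-n\,x^\top w\bigr). \tag{5}
$$

Integrate (5) with respect to $\mu$. The last term drops out by Lemma 1. Subtracting the case $Q=P$ gives $d_{S_f}=d_f$.

The integrand in (3) is continuous. By strict concavity, it is nonnegative and vanishes only where $\psi_P=\psi_Q$. Thus $d_f(P,Q)>0$ unless $\nabla\log(\tilde p/\tilde q)=0$ throughout $\mathcal X$. In that case $p/q$ is constant, since $\mathcal X$ is connected, and so $P=Q$. □

**Example 1.** Let $f(x,z)=-\|z\|^2$. Since $\tilde q$ is constant along rays, $x^\top\psi_Q=0$. Hence

$$
S_f(x,Q)=\|\psi_Q\|^2+2\operatorname{tr}\nabla^2\log\tilde q,
\qquad
d_f(P,Q)=\int\|\psi_P-\psi_Q\|^2\,\mathrm dP .
$$

This is the spherical Hyvärinen rule of [3, 8, 13].

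## 4 Comparison with the original statement

### 4.1 The trace term

Let $S_f^\circ$ be the rule printed in [13], and let $f$ be as in Theorem 1. By (2),

$$
S_f^\circ(x,Q)=S_f(x,Q)+R(x,\psi_Q(x)),\qquad R(x,z):=x^\top\nabla_2^2f(x,z)\,z .
$$

The discrepancy arises in the display after [13, Eq. (24)], where a trace over the tangent space is replaced by a trace over $\mathbb R^{n+1}$. Theorem 1 gives

$$
d_{S_f^\circ}(P,Q)=d_f(P,Q)+\int\bigl\{R(x,\psi_Q)-R(x,\psi_P)\bigr\}\,\mathrm dP. \tag{6}
$$

The next proposition shows that we have changed the formula only for those $f$ for which the printed conclusion fails.

**Proposition 1.** *The identity $d_{S_f^\circ}=d_f$ holds for every model if and only if $R(x,z)=0$ whenever $x^\top z=0$. In that case $S_f^\circ=S_f$.*

*Proof.* Since $x^\top\psi_Q=0$, the condition gives $S_f^\circ=S_f$, and Theorem 1 applies.

Conversely, suppose that the integral in (6) always vanishes. The choice $Q=\mu$ gives $\int R(x,\psi_P)\,\mathrm dP=0$ for every $P$. Hence $\int R(x,\psi_Q)\,p\,\mathrm d\mu=0$ for all $P$ and $Q$. Positive $C^2$ densities span a dense subspace of $C(\mathcal X)$, so $R(x,\psi_Q(x))=0$ for all $x$ and $Q$. If $x_0^\top z=0$, the density $q(x)\propto\exp(z^\top x)$ has $\psi_Q(x_0)=z$. Therefore $R(x_0,z)=0$. □

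The condition holds if $f$ depends on $z$ only through $\|z\|$. Indeed, for $x^\top z=0$ we then have $x^\top\nabla_2f(x,tz)=0$ for all $t$, and differentiation at $t=1$ gives $R(x,z)=0$. Thus the correction does not affect the orthogonally-invariant rules or the numerical experiments of [13]. For general $f$, however, even propriety can fail.

**Example 2.** Let $n=1$, $x=(\cos t,\sin t)^\top$ and $\tau=(-\sin t,\cos t)^\top$. Consider the smooth function

$$
f(x,z)=-\|z\|^2+(x^\top z)(\tau^\top z).
$$

Its Hessian $\nabla_2^2f=-2I+x\tau^\top+\tau x^\top$ has eigenvalues $-1$ and $-3$, so $f$ meets all the hypotheses of [13, Theorem 1]. We have $f(x,s\tau)=-s^2$, $R(x,s\tau)=s$ and $\psi_Q=(\log q)'\tau$, where the prime denotes $\mathrm d/\mathrm dt$. With $\delta:=(\log(q/p))'$, formula (6) becomes

$$
d_{S_f^\circ}(P,Q)=\int(\delta^2+\delta)\,\mathrm dP .
$$

Take $p=1+\frac12\cos t$ and $q\propto p\exp(-\frac14\sin t)$. Then $\delta=-\frac14\cos t$ and

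$$
d_{S_f^\circ}(P,Q)=\tfrac1{32}-\tfrac1{16}<0 .
$$

So $S_f^\circ$ is improper on any model containing $P$ and $Q$.

### 4.2 The smoothness assumption

The statement in [13] asks for differentiability of $\nabla_2f$ in each argument separately. Its proof takes $f$ to be of class $C^2$ in order to obtain a $C^1$ differential form [13, Appendix A.3], and this implies the smoothness assumed in Theorem 1. The separate conditions alone are insufficient, because the expected scores need not exist.

**Example 3.** In the notation of Example 2, let $f(x,z)=-a(t)\|z\|^2$. Here $a$ is positive, $2\pi$-periodic, smooth away from $2\pi\mathbb Z$, and equal to $2+t^2\sin(t^{-2})$ near $0$, with $a(0)=2$. Since $a$ is differentiable everywhere, the printed hypotheses hold. For $q\propto e^{\sin t}$, both $S_f$ and $S_f^\circ$ equal $2a'(t)\cos t$ plus a bounded function. Near $0$ this is $-4t^{-1}\cos(t^{-2})+O(1)$, whose positive and negative parts both have infinite integrals.

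Like the proof in [13], we therefore read differentiability jointly in $(x,z)$, as the chain rule requires. We make no claim under separate differentiability alone. Continuity of the derivative, on the other hand, can be dropped as long as the integrals exist. This goes beyond the argument of [13] and is proved in Appendix A.

**Proposition 2.** *Let $f(x,\cdot)$ be strictly concave and differentiable for each $x$, and let $\nabla_2f$ be differentiable on $\mathcal X\times\mathbb R^{n+1}$. If $f(\cdot,0)$ and all $S_f(\cdot,Q)$, $Q\in\mathcal M$, are $\mu$-integrable, then the conclusions of Theorem 1 hold.*

## 5 Conclusion

The theorem of Takasu, Yano and Komaki reduces to the pointwise identity (5) and one radial integration, in which the coefficient $n$ arises from differentiating $r^n$. With the Jacobian $J_Q$ in the trace term, the theorem holds for every generator covered by the smoothness used in the original proof. For generators depending only on $\|z\|$, the formula is the printed one.

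## References

[1] Baker, J. A. (1997). Integration over spheres and the divergence theorem for balls. *The American Mathematical Monthly*, **104**, 36–47.

[2] Dai, F. and Xu, Y. (2013). Spherical harmonics. arXiv:1304.2585.

[3] Dawid, A. P. and Lauritzen, S. L. (2005). The geometry of decision theory. In *Proceedings of the Second International Symposium on Information Geometry and its Applications*, 22–28. University of Tokyo.

[4] Ehm, W. (2011). Unbiased risk estimation and scoring rules. arXiv:1105.2165.

[5] Ehm, W. and Gneiting, T. (2012). Local proper scoring rules of order two. *The Annals of Statistics*, **40**, 609–637.

[6] Folland, G. B. (2001). How to integrate a polynomial over a sphere. *The American Mathematical Monthly*, **108**, 446–448.

[7] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, **6**, 695–709.

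[8] Mardia, K. V., Kent, J. T. and Laha, A. K. (2016). Score matching estimators for directional distributions. arXiv:1604.08470.

[9] Mawhin, J. (1981). Generalized multiple Perron integrals and the Green–Goursat theorem for differentiable vector fields. *Czechoslovak Mathematical Journal*, **31**, 614–632.

[10] Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

[11] Parry, M., Dawid, A. P. and Lauritzen, S. (2012). Proper local scoring rules. *The Annals of Statistics*, **40**, 561–592.

[12] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York.

[13] Takasu, Y., Yano, K. and Komaki, F. (2017). Scoring rules for statistical models on spheres. Mathematical Engineering Technical Report METR 2017–09, The University of Tokyo.

## Appendix A: Proof of Proposition 2

The function $f(x,z)-f(x,0)=\int_0^1z^\top\nabla_2f(x,tz)\,\mathrm dt$ is continuous. Hence the integrand in (3) is continuous and $f(x,\psi_Q(x))$ is integrable. The chain rule still gives (5), which shows that $\nabla\cdot\tilde w$ is integrable on $\mathcal X$. The field $W$ in the proof of Lemma 1 is therefore differentiable and compactly supported, with integrable divergence. The only step that needs a new justification is $\int\nabla\cdot W\,\mathrm dy=0$. We use Goursat's bisection argument; compare [9].

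Let $C$ be a closed cube whose interior contains the support of $W$, and suppose that $\int_C\nabla\cdot W\,\mathrm dy<0$. By the Vitali–Carathéodory theorem [12, Theorem 2.25], a real integrable function has lower semicontinuous majorants whose integrals are arbitrarily close to its own. After adding a small constant, we obtain a lower semicontinuous $g>\nabla\cdot W$ on $C$ with $\int_Cg\,\mathrm dy<0$.

For a cube $K$, let $\Phi(K)$ be the outward flux of $W$ through its faces. Then $\int_Cg\,\mathrm dy<0=\Phi(C)$. Both the integral and the flux are additive under subdivision. Repeated bisection thus yields nested closed cubes $C_k$, shrinking to a point $y_0$, with

$$
\int_{C_k}g\,\mathrm dy<\Phi(C_k).
$$

On $C_k$, the field $W$ differs from its affine approximation at $y_0$ by $o(\operatorname{diam}C_k)$. Hence $\Phi(C_k)/\operatorname{vol}C_k\to\nabla\cdot W(y_0)$. Lower semicontinuity now gives $g(y_0)\le\nabla\cdot W(y_0)$, a contradiction. So $\int\nabla\cdot W\,\mathrm dy\ge0$, and the same argument applied to $-W$ gives equality. □
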